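# A sharp second-order Davis–Kahan bound for non-negative matrices with applications to eigenvector centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order Davis–Kahan bounds of Simons (2025) contain the terms $\alpha^{k-1}s^{2k-1}a^k$, $k\ge1$, where $a$ is the size of the perturbation, $s$ the reciprocal separation and $\alpha$ the off-diagonal coupling. We determine which of these terms are unavoidable for eigenvector centrality. Suppose that two non-negative $p\times p$ matrices with simple Perron roots are at distance $a$, and that both have reciprocal separation at most $s$ and coupling at most $\alpha$. Then the angle between their Perron vectors is $O(sa+\ell^2\alpha s^3a^2)$, where $\ell=\min\{p,\log(e+\alpha s^2a)\}$. No smallness condition on $a$ is needed. For every $p\ge7$ and all parameter values, explicit networks attain this bound, capped at one, up to a universal constant. For fixed $p\ge7$ and $T$ independent Gaussian measurements with fixed non-singular covariance, the minimax risk over such networks has order $\min\{1,\,s/\sqrt T+\alpha s^3/T\}$. When $\alpha=1$ and $s\ge1$, uniform consistency is therefore possible exactly when $T\gg s^3$, whereas the sample eigenvector requires $T\gg s^4$.

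## 1. Introduction

This paper finds the best accuracy with which eigenvector centrality can be recovered from a noisy measurement of a directed, weighted network of given conditioning. We prove a perturbation bound for Perron vectors that holds at every noise level, and we construct networks that attain it.

Our starting point is Simons (2025, Theorem 6). Building on Sun (1991), that result bounds the $k$th term in the expansion of an invariant subspace by a polynomial whose top term in the coupling $\alpha$ is

$$\gamma_k=\alpha^{k-1}s^{2k-1}a^k=sa\,\rho^{k-1},\qquad \rho=\alpha s^2a .$$

Simons concludes that poor separation can slow estimation by more than the first-order term $sa$ indicates. These are upper bounds for one estimator, the sample subspace. They do not say whether a better estimator could avoid some or all of the higher-order terms.

For eigenvector centrality we show that exactly two terms are unavoidable, $\gamma_1$ and $\gamma_2$. The entire remainder of the series can be replaced by a factor $\ell^2$ on the second term, and this factor is necessary too. The sample eigenvector does not achieve this accuracy. It can fail completely once $\rho$ exceeds a constant, even though $\gamma_1$ and $\gamma_2$ are arbitrarily small.

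The closest earlier bounds are local. Stewart (1973) obtains an error of order $sa$ under a condition that forces $\rho<1/4$. Demmel (1986) and Karow and Kressner (2014) give alternative conditions, which in the worst case over our class also require $\rho$ to be bounded. Our results concern mainly the range $\rho\gg1$. In return we assume that both matrices are non-negative and that both satisfy the bounds on $s$ and $\alpha$. A statistician can arrange this by projecting the estimate onto the class.

Global bounds are known when there is more structure. For symmetric matrices they go back to Davis and Kahan (1970), with a convenient version in Yu, Wang and Samworth (2015). For stochastic matrices, whose Perron root cannot move, they follow from Schweitzer (1968). For general non-negative matrices, Elsner, Johnson and Neumann (1982) study how the entries of the Perron vector respond to a perturbation, and Noschese and Reichel (2025) study its condition number. On the statistical side, Chen, Cheng and Fan (2021) treat symmetric low-rank matrices under asymmetric noise, and Shen and Kolaczyk (2026) treat centrality rankings in noisy undirected graphs. We know of no earlier matching bounds for Perron vectors in the range $\rho\gg1$. Our passage from a modulus of continuity to a minimax rate is the standard one of Donoho and Liu (1991).

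## 2. Setup

### 2.1 Networks with given conditioning

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between matrices or vectors are entrywise. The sine of the angle between the lines spanned by $x$ and $y$ is $\sin(x,y)$, which is a metric on lines. The letters $c,C$ denote positive constants, universal unless stated otherwise.

Let $M\ge0$ be a $p\times p$ matrix whose Perron root $\lambda$ is algebraically simple. We do not assume that $M$ is diagonalizable. Let $v,u\ge0$ be its unit right and left Perron vectors, so that $v$ contains the centrality scores. Completing $v$ to an orthogonal matrix $[v\;V]$ gives

$$[v\;V]^{\mathsf T}M[v\;V]=\begin{bmatrix}\lambda&b^{\mathsf T}\\0&\Lambda_J\end{bmatrix}.\tag{2.1}$$

The *reciprocal separation* and the *coupling* are

$$s(M)=\|(\lambda I-\Lambda_J)^{-1}\|,\qquad \alpha(M)=\|b\|\le\|M\|.$$

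These are the quantities $s$ and $\alpha_{12}$ of Simons (2025), taken in an orthonormal basis and in the spectral norm. The first is the condition number of $v$.

For $s>0$ and $\alpha\ge0$, let $\mathscr N_p(s,\alpha)$ be the set of all such matrices with $s(M)\le s$ and $\alpha(M)\le\alpha$. Primes mark quantities belonging to a second matrix $M'$, and dots mark derivatives. For $a>0$ we put

$$\gamma_1=sa,\qquad\gamma_2=\alpha s^3a^2,\qquad\rho=\alpha s^2a,\qquad\ell=\min\{p,\log(e+\rho)\}.$$

The familiar splitting of a Jordan block shows why bounds that restrict only one of the two matrices stop at $\rho\asymp1$.

**Example 1.** Let $p\ge3$ and $\alpha s\ge2$, and pad

$$M=\begin{bmatrix}0&\alpha&0\\4/(\alpha s^2)&0&0\\0&0&1/s\end{bmatrix}$$

with zeros to size $p$. Then $\lambda=2/s$, $v\in\operatorname{span}(e_1,e_2)$, and we may take $\Lambda_J=\operatorname{diag}(-2/s,1/s,0,\dots,0)$. Hence $s(M)=s$ and $\alpha(M)=\alpha-4/(\alpha s^2)$, so $M\in\mathscr N_p(s,\alpha)$. Deleting the $(2,1)$ entry changes the Perron vector to $e_3$, which is orthogonal to $v$. This perturbation has norm at most $a$ whenever $\rho\ge4$.

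### 2.2 Measurement

We consider two kinds of data. The first allows any network size.

**Assumption 1.** We observe an arbitrary real matrix $\hat M$ with $\|\hat M-M\|_F\le a$.

The second describes repeated measurement of a network of fixed size.

**Assumption 2.** We observe $M+\varepsilon_1,\dots,M+\varepsilon_T$, with mean $\hat M$. The vectors $\operatorname{vec}\varepsilon_i$ are independent $N(0,\Omega)$, and $\Omega$ is fixed and positive definite.

## 3. A global second-order Davis–Kahan bound

Proofs for this section are in Appendix B. Our main result is

**Theorem 1 (Sharp global bound).** *Let $s,a>0$ and $\alpha\ge0$.*

1. *If $p\ge2$ and $M,M'\in\mathscr N_p(s,\alpha)$ satisfy $\|M'-M\|\le a$, then*
$$\sin(v,v')\le1500\,(\gamma_1+\ell^2\gamma_2).$$
2. *If $p\ge7$, there are $M,M'\in\mathscr N_p(s,\alpha)$ with $\|M'-M\|_F\le a$ and*
$$\sin(v,v')\ge c\min\{1,\gamma_1+\ell^2\gamma_2\}.$$

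We have not tried to optimize the constants.

### 3.1 Why two terms suffice

Order the matrices so that $t=\lambda'-\lambda\ge0$. Let $\phi=u'^{\mathsf T}v'$ be the reciprocal condition number of the larger root. The first step is algebraic.

**Lemma 1.** *Let $M,M'\in\mathscr N_p(s,\alpha)$ and $\|M'-M\|\le a\le1/s$. Then*

$$(1-st)\sin(v,v')\le sa\qquad\text{and}\qquad\sin(v,v')\le sa+st(3+st)\,\phi .$$

The second inequality improves as the root becomes more ill-conditioned. Non-negativity supplies the complementary fact that only an ill-conditioned root can fall far.

**Lemma 2.** *Let $M,M'\ge0$ be $p\times p$ with Perron roots $\lambda<\lambda'$, where $\lambda'$ is simple, and let $\|M'-M\|\le a$. Then $t\phi\le4pa$. Moreover, for every $z\in(\lambda,\lambda')$,*

$$(\lambda'-z)\,\phi\le2a\log\frac{3+a\|(zI-M)^{-1}\|}{2}.$$

When $st$ is large, Lemma 2 gives $t\phi\le C\ell a$. The dominant term in Lemma 1 is then $s^2t^2\phi\le C\ell^2s^2a^2/\phi$, and $1/\phi\le1+\alpha s$.

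### 3.2 Networks that attain the bound

The difficulty in the lower bound is that the Perron vector must be well conditioned at both ends of a short segment and still move a long way along it. Seven nodes are enough.

**Example 2.** For $\theta\in(0,1]$ and $\tau\ge8$, let

$$M=\tau\begin{bmatrix}25&0&5\tau/\theta&0&0&0&0\\0&27&0&3\tau&0&0&0\\0&0&25&0&0&10\tau&0\\0&0&0&0&30&0&0\\0&0&0&0&0&60\tau&0\\0&0&0&0&0&15&15/2\\0&0&0&0&0&0&30\end{bmatrix},\qquad M'=M+\frac{240\,\theta}{\tau}\,e_6e_1^{\mathsf T}.$$

The Perron roots are $30\tau$ and $45\tau$, with

$$v\propto\Big(1,\ \theta,\ \frac\theta\tau,\ \frac\theta\tau,\ \frac\theta\tau,\ \frac{\theta}{2\tau^2},\ \frac{\theta}{\tau^2}\Big),\qquad v'\propto\Big(1,\ \frac{32\theta}{27},\ \frac{4\theta}\tau,\ \frac{64\theta}{9\tau},\ \frac{32\theta}{3\tau},\ \frac{8\theta}{\tau^2},\ 0\Big).$$

Both $s(M)$ and $s(M')$ stay bounded as $\tau\to\infty$, so the first-order bound tends to zero at either matrix. Yet for $\theta=9/10$ and $\tau\ge10$, the most central node changes from node 1 to node 2.

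Example 2 is the case $m=1$ of a family in which node 6 is replaced by a path of $m$ nodes. The path makes the same movement possible with a perturbation that is $m$ times smaller. This yields

**Lemma 3.** *There is a universal constant $B\ge240$ with the following property. For every integer $m\ge1$ and all $p\ge m+6$, $\tau\ge8^m$ and $\theta\in(0,1]$, there are $M,M'\in\mathscr N_p(B,B\tau^2/\theta)$ that differ in one entry and satisfy*

$$\|M'-M\|_F=\frac{240\,\theta}{m\tau},\qquad\sin(v,v')\ge\frac\theta B .$$

For $\theta=1$ and $\tau=8^m$ we get $\gamma_1+\gamma_2=O(m^{-2})$, while the angle stays bounded away from zero. The factor $\ell^2$ therefore cannot be dropped. Reducibility plays no role. By continuity, Lemma 3 remains true with a larger $B$ if a sufficiently small positive weight is added to every entry of both matrices.

## 4. Estimating eigenvector centrality

Proofs for this section are in Appendix C.

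### 4.1 Optimal convergence rates

Let $\tilde M$ be a point of $\mathscr N_p(s,\alpha)$ nearest to $\hat M$ in the Frobenius norm, with ties broken lexicographically. For its Perron vector $\tilde v$ we obtain

**Theorem 2 (Minimax rates).** *Let $p\ge7$, $s>0$ and $\alpha\ge0$. The infima below run over all estimators, and $\tilde v$ attains both rates.*

1. *Under Assumption 1, with universal constants,*
$$\inf_{\hat v}\ \sup_{M\in\mathscr N_p(s,\alpha)}\ \sup_{\|\hat M-M\|_F\le a}\sin(\hat v,v)\asymp\min\{1,\gamma_1+\ell^2\gamma_2\}.$$
2. *Under Assumption 2, with constants depending only on $p$ and $\Omega$,*
$$\inf_{\hat v}\ \sup_{M\in\mathscr N_p(s,\alpha)}\mathbb E\sin(\hat v,v)\asymp\min\Big\{1,\frac s{\sqrt T}+\frac{\alpha s^3}{T}\Big\}.\tag{4.1}$$

**Remark 1.** Under Assumption 1, knowledge of $a$ can replace knowledge of $s$ and $\alpha$. Among the non-negative matrices with simple Perron root within distance $a$ of $\hat M$, choose one whose reciprocal separation is at most twice the infimum. Theorem 1(1) applies to this matrix and $M$, with $(s,\alpha,a)$ replaced by $(2s(M),\|M\|+2a,2a)$.

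The same networks limit what confidence sets and rankings can achieve.

**Corollary 1.** *Suppose Assumption 2 holds and $p\ge7$. Constants may depend on $p$ and $\Omega$.*

1. *Let a confidence set cover $v$ with probability at least $0.9$ throughout $\mathscr N_p(s,\alpha)$. At some matrix in this class, its diameter is at least $c$ times the right side of (4.1) with probability at least $0.3$.*
2. *Let $\alpha s\ge C$ and $T\le c\,\alpha s^3$. Every rule for selecting the most central node errs with probability at least $1/4$ at some $M\in\mathscr N_p(s,\alpha)$ whose top score is at least $16/15$ times every other score.*

Delta-method standard errors for $v$, evaluated at the true matrix, are $O(s/\sqrt T)$. Hence, when $s^2\ll T\ll\alpha^2s^4$, no uniformly valid confidence set can be of that order throughout the class.

### 4.2 The sample eigenvector

Let $\hat v_0$ be a unit eigenvector of $\hat M$, possibly complex, for an eigenvalue of largest modulus. This is the estimator behind the centrality tests of Simons (2025). Example 1 shows that it can fail under Assumption 1 once $\rho\ge4$. For random noise we have

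**Theorem 3.** *Suppose Assumption 2 holds, $p\ge7$ and $T\le\alpha^2s^4/16$. Then*

$$\sup_{M\in\mathscr N_p(s,\alpha)}\mathbb E\sin(\hat v_0,v)\ge c,$$

*where $c$ depends only on $p$ and $\Omega$.*

For fixed $p\ge7$ and $\Omega$, and for $\alpha s\ge1$, there are thus three regimes.

| Sample size | Order of minimax risk | Consequence |
|---|---|---|
| $T\lesssim\alpha s^3$ | $1$ | No estimator is uniformly consistent. |
| $\alpha s^3\ll T\ll\alpha^2s^4$ | $\alpha s^3/T$ | $\tilde v$ is uniformly consistent and $\hat v_0$ is not. |
| $T\gtrsim\alpha^2s^4$ | $s/\sqrt T$ | The first-order rate is attainable. |

## 5. Conclusion

For eigenvector centrality, projecting the estimated network onto the class cuts the higher-order Davis–Kahan series after its second term, up to the factor $\ell^2$. On seven or more nodes, no estimator improves on this by more than a constant under bounded errors, or under Gaussian errors at fixed size.

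These are worst-case statements, and a particular network may be much easier. We do not give an efficient algorithm for the projection, and we have not determined how the constants in (4.1) depend on $p$. Lemma 2 relies on non-negativity, so signed matrices and invariant subspaces of higher dimension would need a different argument.

# Appendices

**Organization.** Appendix A collects standard consequences of (2.1). Appendices B and C contain the proofs for Sections 3 and 4.

## Appendix A. Linear algebra for Section 2: Setup

Put $Q=I-vv^{\mathsf T}$ and $Z=V(\lambda I-\Lambda_J)^{-1}V^{\mathsf T}$. From (2.1),

$$Z(\lambda I-M)=Q,\qquad Zv=0,\qquad\|Z\|=s(M).\tag{A.1}$$

Suppose that every column of $(\lambda I-M)X-I$ is a multiple of $v$. Multiplying by $Z$ gives $Z=QX$, so

$$s(M)\le\|X\|_F.\tag{A.2}$$

Now let $M\in\mathscr N_p(s,\alpha)$. In the basis of (2.1), $u^{\mathsf T}$ is proportional to $(1,\,b^{\mathsf T}(\lambda I-\Lambda_J)^{-1})$. Hence

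$$1/(u^{\mathsf T}v)\le1+\alpha s.\tag{A.3}$$

At $z=\lambda+1/(2s)$, a Neumann series shows that $W=(zI-\Lambda_J)^{-1}$ has norm at most $2s$. In the same basis, $(zI-M)^{-1}$ has diagonal blocks $2s$ and $W$ and off-diagonal block $2s\,b^{\mathsf T}W$. Therefore

$$\|(zI-M)^{-1}\|\le2s+4\alpha s^2.\tag{A.4}$$

Finally, $\mathscr N_p(s,\alpha)$ is closed, so the projection $\tilde M$ exists. Indeed, its defining conditions can be written as

$$\|Qx\|\le s\|Q(\lambda I-M)x\|\ \text{ for all }x,\qquad\|(M-\lambda I)^{\mathsf T}v\|\le\alpha.$$

The spectral radius is continuous, so both conditions pass to the limit along a subsequence on which $v$ converges. The first makes $\lambda I-\Lambda_J$ invertible in the limit, so the limiting root is simple.

## Appendix B. Proofs for Section 3: A global second-order Davis–Kahan bound

### B.1 The upper bound

Write $E=M'-M$.

**Proof of Lemma 1.** Applying $Z$ to $(\lambda I-M)v'=Ev'-tv'$ gives $Qv'=ZEv'-tZv'$. Thus

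$$\sin(v,v')\le sa+t\|Zv'\|.\tag{B.1}$$

Since $\|Zv'\|=\|ZQv'\|\le s\sin(v,v')$, the first inequality follows.

The vector $v'-\phi u'$ is orthogonal to $u'$, so it lies in the range of $\lambda'I-M'$. Choose $y\perp v'$ with $(\lambda'I-M')y=v'-\phi u'$. By (A.1) for $M'$, we have $y=-\phi Z'u'$, and hence $\|y\|\le s\phi$. Now apply $Z$ to

$$v'=\phi u'+(\lambda I-M)y+ty-Ey$$

to obtain

$$\|Zv'\|=\|\phi Zu'+Qy+tZy-ZEy\|\le s\phi\,(2+st+sa)\le s\phi\,(3+st).$$

Substituting in (B.1) gives the second inequality. ∎

**Proof of Lemma 2.** We may assume $v'>0$. Otherwise add $\eta\mathbf 1\mathbf 1^{\mathsf T}$ to both matrices and let $\eta\downarrow0$. This leaves $E$ unchanged, and the Perron vectors of the second matrix converge because $\lambda'$ is simple.

Put

$$f=Ev'=(\lambda'I-M)v',\qquad g^{\mathsf T}=u'^{\mathsf T}E=u'^{\mathsf T}(\lambda'I-M),$$

so that $\|f\|,\|g\|\le a$. Split $f=f^+-f^-$ into positive and negative parts, and define

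$$K=\operatorname{diag}(f_i^-/v_i'),\qquad A=\lambda'I-M+K.$$

Then $Av'=f^+\ge0$. In probabilistic terms, conjugating $-A$ by $\operatorname{diag}(v')$ gives the generator of a killed Markov chain, as in Doob's transform.

The off-diagonal entries of $-A$ are non-negative and $K\ge0$. Hence $0\le e^{-xA}\le e^{x(M-\lambda'I)}$ for $x\ge0$. The vector $w(x)=e^{-xA}v'$ has derivative $-e^{-xA}f^+\le0$, so $0\le w(x)\le v'$. It follows that

$$\frac{d}{dx}u'^{\mathsf T}w(x)=-g^{\mathsf T}w(x)-u'^{\mathsf T}Kw(x)\ge-|g|^{\mathsf T}v'-u'^{\mathsf T}f^-\ge-2a.$$

With $x_0=\phi/(2a)$, this gives

$$u'^{\mathsf T}e^{-xA}v'\ge2a\max\{x_0-x,0\}.\tag{B.2}$$

*The first bound.* We have $0\le A^{-1}=\int_0^\infty e^{-xA}dx\le(\lambda'I-M)^{-1}$. Every eigenvalue of $M$ is at distance at least $t$ from $\lambda'$, so $\operatorname{tr}A^{-1}\le p/t$.

The matrix $A$ is a non-singular M-matrix, so its principal submatrices have non-negative inverses (Berman and Plemmons, 1979, Ch. 6). Fix $j$ and let $q=(A^{-1})_{jj}v'-v_j'A^{-1}e_j$. Then $q_j=0$ and $(Aq)_i\ge0$ for $i\ne j$, whence $q\ge0$. This is the usual maximum principle for Green functions. Summing over $j$ gives $A^{-1}v'\le(\operatorname{tr}A^{-1})v'$. Integrating (B.2), we find

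$$\frac{\phi^2}{4a}\le u'^{\mathsf T}A^{-1}v'\le\frac pt\,\phi ,$$

which is the first bound.

*The second bound.* Put $\delta=\lambda'-z$, $R=(zI-M)^{-1}$ and $y=\delta x_0$. Since $R=\int_0^\infty e^{\delta x}e^{x(M-\lambda'I)}dx$, inequality (B.2) yields

$$\delta^2u'^{\mathsf T}Rv'\ge2a\delta^2\int_0^{x_0}e^{\delta x}(x_0-x)\,dx=2a(e^y-1-y).$$

The definitions of $f$ and $g$ give $\delta Rv'=Rf-v'$ and $\delta u'^{\mathsf T}R=g^{\mathsf T}R-u'^{\mathsf T}$. Therefore

$$\delta^2u'^{\mathsf T}Rv'=g^{\mathsf T}Rf-u'^{\mathsf T}f-\delta\phi\le a^2\|R\|+a-2ay.$$

Comparing the last two displays gives $e^y\le(3+a\|R\|)/2$. Since $\delta\phi=2ay$, this is the claim. ∎

**Proof of Theorem 1(1).** We may assume $sa\le1$ and $t\ge0$. If $st\le3/4$, Lemma 1 gives $\sin(v,v')\le4\gamma_1$.

Suppose $st>3/4$ and take $z=\lambda+1/(2s)$, so that $\lambda'-z\ge t/3$. Lemma 2 and (A.4) give

$$t\phi\le6a\log(5/2+2\rho)\le12a\log(e+\rho).$$

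Together with $t\phi\le4pa$, this shows that $t\phi\le12\ell a$. Since $3+st\le5st$, Lemma 1 and (A.3) for $M'$ imply

$$\sin(v,v')\le\gamma_1+\frac{5s^2(t\phi)^2}{\phi}\le\gamma_1+720\,\ell^2(\gamma_1^2+\gamma_2).$$

If $\alpha s\ge1$, then $\gamma_1^2\le\gamma_2$. If $\alpha s<1$, then $\rho\le1$, so $\ell^2\le2$ and $\ell^2\gamma_1^2\le2\gamma_1$. The stated bound follows in both cases. ∎

### B.2 The lower bound

**Proof of Lemma 3.** We first build two matrices on a tree, for which one ratio of eigenvector entries is stationary at both leading eigenvalues but takes different values there. We then rescale the nodes so that this ratio governs the angle.

*Step 1: the tree.* Put $n=m+5$ and $o=n+1$. Give each node $i\le n$ a successor $i^+$ according to

$$1\to3\to6,\qquad2\to4\to5\to6,\qquad6\to7\to\dots\to o.$$

Assign the rates

$$r_1=r_3=5,\qquad r_2=3,\qquad r_4=r_5=30,\qquad r_6=\dots=r_n=15,$$

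and define

$$H=\sum_{i\le n}r_i\,e_i(e_{i^+}-e_i)^{\mathsf T},\qquad H'=H+\beta e_ne_1^{\mathsf T},\qquad\beta=240\cdot2^m.$$

For $z>-3$, let $h(z)$ be the vector determined by $h_1=1$ and $h_{i^+}=(1+z/r_i)h_i$ for $i\le n$. Then $h(0)=\mathbf 1$, and

$$h_2(z)=\frac{(1+z/5)^2}{(1+z/3)(1+z/30)^2},\qquad h_{5+k}(z)=(1+z/5)^2(1+z/15)^{k-1}\quad(1\le k\le m+1).$$

The rates were chosen so that

$$\frac{\dot h_2(z)}{h_2(z)}=\frac{z(15-z)}{(z+3)(z+5)(z+30)}\tag{B.3}$$

vanishes at both $0$ and $15$. Let $\bar h$ be $h$ with its last coordinate set to zero. Checking row by row,

$$(zI-H)h(z)=z\,h_o(z)\,e_o,\qquad(zI-H')\bar h(z)=\big((z+15)h_n(z)-\beta\big)e_n.\tag{B.4}$$

Thus $H\mathbf 1=0$ and $H'w=15w$, where

$$w=\bar h(15)=\big(1,\tfrac{32}{27},4,\tfrac{64}9,\tfrac{32}3,2^4,\dots,2^{m+3},0\big)^{\mathsf T}.$$

The matrix $H$ is triangular, and $0$ is its simple rightmost eigenvalue. The irreducible diagonal blocks of $H'$ are the cycle on $\{1,3,6,\dots,n\}$ and the scalars $-3,-30,-30,0$. The restriction of $w$ to the cycle is a positive eigenvector of that block. By the Perron–Frobenius theorem, $15$ is the simple rightmost eigenvalue of $H'$.

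Let $\dot w$ be the derivative of $\bar h$ at $15$, and let $\nu=(m+3)/30$. Differentiating (B.4) at $0$ and at $15$ respectively gives

$$-H\dot h(0)=e_o-\mathbf 1,\qquad(15I-H')\dot w=\beta\nu e_n-w.\tag{B.5}$$

The product formulas for $h$ show that $0\le\dot w\le\nu w$ and that $\dot w_i\le1$ for $i\le5$. They also show that $0\le\dot h_i(0)\le m$ for all $i$, and that $\dot h_i(0)\le1$ for $i\le5$. By (B.3), the first two coordinates of $\dot w$ and of $\dot h(0)$ vanish.

*Step 2: inverses modulo the eigenvector.* For $j\le n$, let $\chi_j$ be the indicator vector of the nodes whose path to $o$ contains $j$, including $j$ itself. Let $\iota_j\in\{0,1\}$ be its first coordinate. Writing $\circ$ for the entrywise product, we have

$$-H\chi_j=r_je_j,\qquad(15I-H')(\chi_j\circ w)=(15+r_j)w_je_j-\beta\iota_je_n.$$

Define $Y$ and $Y'$ by their columns, for $j\le n$ and for $o$:

$$Ye_j=\frac{\chi_j-\iota_j\mathbf 1}{r_j},\qquad Ye_o=\dot h(0),$$

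$$Y'e_j=\frac{\chi_j\circ w+\iota_j(\dot w/\nu-w)}{(15+r_j)w_j},\qquad Y'e_o=\frac{e_o}{15}+Y'e_n.$$

By (B.5), every column of $-HY-I$ is a multiple of $\mathbf 1$. Using also $(15I-H')e_o=15(e_o-e_n)$, every column of $(15I-H')Y'-I$ is a multiple of $w$.

For $1\le k\le m$, the first five coordinates of $\chi_{5+k}$ equal one. Hence, for $i\le5$,

$$Y_{i,5+k}=0,\qquad Y'_{i,5+k}=\frac{\dot w_i}{(m+3)2^{k+3}}.$$

Consequently both $Y$ and $Y'$ have the following properties.

- (a) Row 1 is zero, and row 2 is zero in all columns $j\ge6$.
- (b) The entries of rows 2 to 5 are at most $C$ in absolute value. In column $5+k$, for $1\le k\le m$, they are at most $2^{-k}/m$.
- (c) All entries are at most $C2^m$ in absolute value.

*Step 3: rescaling.* Let $D=\operatorname{diag}(d_i)$, where

$$d_1=1,\qquad d_2=\theta,\qquad d_3=d_4=d_5=\frac\theta\tau,\qquad d_n=\frac{\theta}{m2^m\tau^2},$$

and $d_i=\theta/\tau^2$ for all other $i$. Set

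$$M=\tau D(H+30I)D^{-1},\qquad M'=\tau D(H'+30I)D^{-1}.$$

These matrices are non-negative. Their Perron roots $30\tau$ and $45\tau$ are simple, with eigenvectors $D\mathbf 1$ and $Dw$. They differ only in entry $(n,1)$, by $\tau\beta d_n=240\theta/(m\tau)$.

Each row and column of either matrix has at most three non-zero entries. Moreover $d_1/d_3=\tau/\theta$, and $d_i/d_{i^+}\le2\tau$ for $2\le i\le n$. So all entries are at most $C\tau^2/\theta$. The norms of $M$ and $M'$, and therefore their couplings, are at most $C\tau^2/\theta$.

By Step 2, the bound (A.2) applies to $M$ with $X=\tau^{-1}DYD^{-1}$, whose entries are $Y_{ij}\,d_i/(\tau d_j)$. Row 1 of $X$ is zero, and we bound the others in three groups.

- In row 2, only the columns $j\le5$ contribute, by (a). For these, $d_2/(\tau d_j)\le1$, so the row has norm at most $C$.
- In rows 3 to 5, the factor $d_i/(\tau d_j)$ is at most $1$ for $j\ne n$ and equals $m2^m$ for $j=n$. By (b), these rows have norm at most $C$.
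- In the remaining rows, $d_i/(\tau d_j)\le m2^m/\tau$. By (c) and $\tau\ge8^m$, their combined Frobenius norm is at most $C(m+6)m4^m/\tau\le C$.

Thus $s(M)\le C$. The same argument with $Y'$ gives $s(M')\le C$.

Finally, $\|D\mathbf 1\|\le C$ and $\|Dw\|\le C$. Lagrange's identity gives

$$\sin(v,v')\ge|v_1v_2'-v_2v_1'|=\frac{5\theta/27}{\|D\mathbf 1\|\,\|Dw\|}\ge c\,\theta.$$

This proves the lemma for $p=m+6$. Adding isolated nodes leaves the coupling unchanged and replaces $s(M)$ by $\max\{s(M),1/\lambda\}$, and likewise for $M'$. This covers larger $p$. ∎

**Proof of Theorem 1(2).** The quantity $\ell^2\gamma_2$ is continuous and increasing in $\alpha$, and the classes grow with $\alpha$. If $\ell^2\gamma_2>1$, we lower $\alpha$ until it equals one, which does not change the claimed bound. So assume $\ell^2\gamma_2\le1$.

Suppose first that $\rho\le8B^4$. Then $\ell^2\gamma_2=\ell^2\rho\gamma_1\le C\gamma_1$. Choose non-negative unit vectors with $\sin(v,v')=\min\{1,\gamma_1/\sqrt2\}$. The matrices $vv^{\mathsf T}/s$ and $v'v'^{\mathsf T}/s$ lie in $\mathscr N_p(s,0)$, and their Frobenius distance is $\sqrt2\sin(v,v')/s\le a$. This proves the claim in this case.

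Now suppose that $\rho>8B^4$. Multiplying all matrices by $k>0$ maps $(s,\alpha,a)$ to $(s/k,k\alpha,ka)$ and preserves $\gamma_1$, $\gamma_2$ and $\rho$. We may therefore assume $s=B$. Put

$$m=\min\{p-6,\lfloor\log_8(\rho/B^4)\rfloor\},\qquad\tau=\frac{m\rho}{B^4},\qquad\theta=\frac{m^2\gamma_2}{B^6}.$$

Then $m\ge1$, $c\ell\le m\le\ell$, $\tau\ge8^m$ and $0<\theta\le1$. Direct substitution gives $B\tau^2/\theta=\alpha$ and $B\theta/(m\tau)=a$. Lemma 3 now provides two matrices in $\mathscr N_p(s,\alpha)$ at Frobenius distance at most $a$, with

$$\sin(v,v')\ge\theta/B\ge c\,\ell^2\gamma_2.$$

Since $\gamma_2=\rho\gamma_1\ge\gamma_1$ and $\ell\ge1$, the claim follows. ∎

## Appendix C. Proofs for Section 4: Estimating eigenvector centrality

**Proof of Theorem 2.** Both $\tilde M$ and $M$ lie in the class, and $\|\tilde M-M\|\le2\|\hat M-M\|_F$. Doubling $a$ at most doubles $\ell$, so Theorem 1(1) gives the upper bound in (1). For (2), it gives

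$$\sin(\tilde v,v)\le1500\big(2s\|\hat M-M\|_F+4p^2\alpha s^3\|\hat M-M\|_F^2\big),$$

and we take expectations using $\mathbb E\|\hat M-M\|_F^2=\operatorname{tr}\Omega/T$.

For the lower bound in (1), take the pair from Theorem 1(2). The observation $\hat M=M$ is admissible under both matrices. By the triangle inequality, any estimator has error at least $\sin(v,v')/2$ under one of them.

For (2), we use Le Cam's two-point method (Tsybakov, 2009, Ch. 2). Take the pair from Theorem 1(2) with $a=(\lambda_{\min}(\Omega)/T)^{1/2}$. The Kullback–Leibler divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore satisfies

$$\mathbb E_M\sin(\hat v,v)+\mathbb E_{M'}\sin(\hat v,v')\ge\tfrac12\sin(v,v').$$

Since $\ell\ge1$, this proves (4.1). ∎

**Proof of Corollary 1.** For (1), use the pair from the last proof. Under $M$, the set contains $v$ with probability at least $0.9$, and it contains $v'$ with probability at least $0.9-0.5$. It therefore contains both with probability at least $0.3$.

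For (2), take Example 2 with $\theta=9/10$ and $\tau=(\theta\alpha s)^{1/2}/B$. Then $\tau\ge10$ if $\alpha s\ge C$. Multiply both matrices by $B/s$ and pad them to size $p$. By the proof of Lemma 3, they lie in $\mathscr N_p(s,\alpha)$ at Frobenius distance at most $C(\alpha s^3)^{-1/2}$. Their most central nodes differ, and these nodes lead by factors of $10/9$ and $16/15$. For $T\le c\,\alpha s^3$ the total variation distance is at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎

**Proof of Theorem 3.** Put $a=T^{-1/2}$, so that $\rho\ge4$. Let $\epsilon\in(0,1]$ be a small constant depending only on $p$. If $\gamma_1+\gamma_2>\epsilon$, the claim follows from Theorem 2(2). So assume $\gamma_1+\gamma_2\le\epsilon$. Then $\alpha s=\rho/\gamma_1\ge4$ and $a/\alpha=\gamma_1^2/\rho\le1/4$.

Let $M$ be the matrix of Example 1 plus $\zeta I$, where $\zeta>0$ will be large. The shift does not change $v$, $s(M)$ or $\alpha(M)$. Write $\hat M=M+aG$. Consider the event that $G_{21}\in[-3,-2]$ and all other entries of $G$ lie in $[-1,1]$. Its probability is positive and depends only on $p$ and $\Omega$.

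Since $M_{21}=4a/\rho\le a$, on this event we have $\hat M_{21}\in[-3a,-a]$ and $\hat M_{12}\in[3\alpha/4,5\alpha/4]$. Define

$$\eta=\big(|\hat M_{21}|/\hat M_{12}\big)^{1/2},\qquad\omega=|\hat M_{21}|/\eta,\qquad S=\operatorname{diag}(1,\eta,\sqrt\eta,\dots,\sqrt\eta).$$

Then $4a/(5\alpha)\le\eta^2\le1$ and $\omega\ge a/\eta$. Moreover,

$$S^{-1}\hat MS=\zeta I+N+F,\qquad N=\omega(e_1e_2^{\mathsf T}-e_2e_1^{\mathsf T})+s^{-1}e_3e_3^{\mathsf T},$$

where every entry of $F$ is at most $a/\sqrt\eta$ in absolute value. Thus $\|F\|\le pa/\sqrt\eta$ and

$$(s\|F\|)^4\le\tfrac54p^4\gamma_1\gamma_2.$$

Choose $\epsilon$ small enough that $\|F\|\le1/(10s)$.

The matrix $N$ is normal, with eigenvalues $1/s$, $\pm\mathrm i\omega$ and $0$. By the Bauer–Fike theorem and continuity of eigenvalues, $N+F$ has exactly one eigenvalue $\mu$ within $1/(10s)$ of $1/s$, and $\mu$ is real. The other eigenvalues have real part at most $1/(10s)$, and their moduli are bounded on the event independently of $\zeta$. For $\zeta$ large enough, $\zeta+\mu$ is therefore the unique eigenvalue of $\hat M$ of largest modulus.

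Let $y$ be a unit vector with $(\mu I-N)y=Fy$. Reading this equation block by block gives

$$\|(y_1,y_2)\|\le\|F\|/\omega\le p\sqrt\eta,\qquad\|y-y_3e_3\|\le\|F\|/\mu\le1/9.$$

The sample eigenvector is proportional to $x=Sy$, which satisfies $|x_3|\ge0.9\sqrt\eta$ and $\|x\|\le(p+1)\sqrt\eta$. Since $v_3=0$, we conclude that $\sin(\hat v_0,v)\ge0.9/(p+1)$ on the event. Taking expectations completes the proof. ∎
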